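\documentclass[10pt,reqno]{amsart}

\usepackage{amsmath,amssymb,mathtools}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\hs}[1]{\lVert #1\rVert_{\mathrm{HS}}}
\newcommand{\bG}{\mathbf G}
\newcommand{\bH}{\mathbf H}
\newcommand{\bW}{\mathbf W}
\newcommand{\by}{\mathbf y}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

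\title[Quantitative full spark for Gabor frames]
{Quantitative Full Spark and Erasure Bounds for Cyclic Gabor Frames}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}
\raggedbottom

\begin{abstract}
A full-spark Gabor frame in $\C^N$ still spans when all but $N$ of its $N^2$
vectors are erased, but this says nothing about conditioning.  We prove lower
singular-value bounds that hold for all erasure patterns at once.  For a
uniformly random unit window on $\Z_N$, with high probability every subfamily
of at least $CN^{3/2}\log N$ time-frequency shifts has least singular value at
least $\exp(-C\log^3N)$.  An adversary may therefore erase all but a fraction
$N^{-1/2+o(1)}$ of the coefficients at a quasi-polynomial cost in stability.
For subfamilies of exactly $N$ vectors we use a different, explicit window, a
shifted periodized Gaussian.  Its worst least singular value is
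$(\varpi^2/(\pi eN))^{N/2}e^{O(\sqrt N)}$, where $\varpi$ is the lemniscate
constant.  This is exponentially larger than the value that the union bound
certifies for $N^2$ independent Gaussian vectors.
\end{abstract}

\maketitle

\section{Introduction}

Fix $N\ge2$, put $\omega=e^{2\pi i/N}$, and for $\lambda=(k,\ell)\in\Z_N^2$
let $W_\lambda=M_\ell T_k$ be the time-frequency shift
\[
 (W_\lambda f)(j)=\omega^{\ell j}f(j-k),\qquad f\in\C^N,\quad j\in\Z_N.
\]
For a window $g\in\C^N$ and a set $\Lambda\subset\Z_N^2$, define
\begin{equation}
 \sigma(g,\Lambda)=\min_{\norm x=1}
 \Bigl(\sum_{\lambda\in\Lambda}|\ip{x}{W_\lambda g}|^2\Bigr)^{1/2}.
 \label{eq:sigma}
\end{equation}
If the Gabor coefficients outside $\Lambda$ are erased, least-squares
reconstruction amplifies noise by at most $1/\sigma(g,\Lambda)$.  The Gabor
system of $g$ is \emph{full spark} when $\sigma(g,\Lambda)>0$ for every
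$\Lambda$ with $|\Lambda|=N$.  We study how large $\sigma(g,\Lambda)$ can be
made when the window is fixed first and $\Lambda$ is then chosen by an
adversary.

The qualitative question is settled.  Full-spark windows were found in prime
dimensions by Lawrence, Pfander and Walnut \cite{LPW2005} and in all dimensions
by Malikiosis \cite{Malikiosis2015}; the link with uncertainty principles is
developed in \cite{KPR2008}.  Abreu, Balazs, Holighaus, Luef and Speckbacher
\cite{ABHLS2024} used theta functions to determine which sets of shifts of a
periodized Gaussian are frames.  Li \cite{Li2026} recently constructed explicit
full-spark windows whose ambiguity margin
\[
 \alpha(g)=\min_\lambda|\ip{g}{W_\lambda g}|/\norm g^2
\]
is at least a constant multiple of $N^{-3/2}$.  Full spark remains a
qualitative property in that construction.  As \cite[Remark~4.3]{Li2026} points
out, it provides neither a uniform bound for the square submatrices nor a
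stability estimate under arbitrary erasures.  These two questions are our
starting point.

Stability under erasures was introduced by Fickus and Mixon
\cite{FickusMixon2012} under the name numerical erasure-robustness.  For Gabor
frames, Salanevich and Strachan \cite{SalanevichStrachan2025} showed that the
Alltop window tolerates adversarial erasure of up to half of the coefficients.
They also estimated frame bounds for a random window on a prescribed or random
index set.  At the other end, the restricted isometry theorem of Krahmer,
Mendelson and Rauhut \cite{KMR2014} controls all subfamilies of at most
$cN/\log^4N$ vectors, which are too few to span.  We know of no earlier
subexponential bound that is uniform over all sets of $N^{2-c}$ time-frequency
shifts, for any fixed $c>0$.

The usual net argument for independent random vectors does not apply.  A window
has only $N$ coordinates, so the probability that it is almost annihilated by a
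given signal is no smaller than the reciprocal of the size of a net of signals.
Our main observation is that one near-kernel vector forces many.  If $\Lambda$
is bad for a non-negligible set of windows, then a near-kernel vector must
follow the window in almost every direction of perturbation.  Comparing the
directions $h$ and $W_\mu h$ on the overlap $\Lambda\cap(\Lambda-\mu)$ then
produces a high-dimensional near-kernel for an auxiliary system.  That event is
unlikely enough to be summed over all relevant sets $\Lambda$.

Throughout, $c$ and $C$ denote positive absolute constants.  Let
\[
 \varpi=\frac\pi{\sqrt2}\Bigl(\sum_{n\in\Z}e^{-\pi n^2}\Bigr)^2=2.62205\ldots
\]
be the lemniscate constant.

\begin{theorem}[Quantitative erasure bounds]
\label{thm:main}
The following hold in every cyclic dimension.
\begin{enumerate}
\item Let $g$ be uniformly distributed on the unit sphere of $\C^N$.  With
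probability at least $1-e^{-\sqrt N}$, every $\Lambda\subset\Z_N^2$ with
$m=|\Lambda|\ge CN^{3/2}\log N$ satisfies
\begin{equation}
 \sigma(g,\Lambda)\ge N^{-C\log^2(eN^2/m)}.
 \label{eq:main-random}
\end{equation}
In particular, $\sigma(g,\Lambda)\ge\exp(-C\log^3N)$ for all these sets.
\item Let $\phi_N$ be the unit vector proportional to
\begin{equation}
 j\longmapsto\sum_{n\in\Z}
 \exp\Bigl(-\frac\pi N\Bigl(j+nN-\frac1{4N}\Bigr)^2\Bigr).
 \label{eq:theta-window}
\end{equation}
Then
\begin{equation}
 \min_{|\Lambda|=N}\sigma(\phi_N,\Lambda)
 =\Bigl(\frac{\varpi^2}{\pi eN}\Bigr)^{N/2}e^{O(\sqrt N)}.
 \label{eq:main-theta}
\end{equation}
\end{enumerate}
\end{theorem}

Part~(1) is the principal result.  It allows the erasure of all but a fraction
$N^{-1/2+o(1)}$ of the coefficients, with a loss of only $O(\log^3N)$ digits of
accuracy.  At this erasure rate every frame of $N^2$ unit vectors loses at
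least $c\log N$ digits; see Remark~\ref{rem:unavoidable}.

\begin{remark}[The two windows are different]
Part~(1) is not a consequence of full spark, and it fails for $\phi_N$.
Indeed, $|\ip{e_0}{W_{k,\ell}\phi_N}|\le Ce^{-cN}$ whenever $N/4\le k\le3N/4$,
that is, on about half of phase space.
\end{remark}

Part~(2) can be compared with unstructured frames.  For an $N\times N$ matrix
with independent complex Gaussian entries of variance $1/N$, the least singular
value is at most $t$ with probability $1-e^{-N^2t^2}$ \cite{Edelman1988}.  For
$N^2$ independent Gaussian vectors, the union bound over all square submatrices
therefore certifies only $(eN)^{-N/2}$, up to a power of $N$.  The extremes of
such random submatrices are studied in \cite{Shmalo2026}.  The explicit Gabor
frame in \eqref{eq:main-theta} exceeds that value by the factor
$(\varpi/\sqrt\pi)^Ne^{O(\sqrt N)}$, where $\varpi/\sqrt\pi=1.479\ldots$.  The
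theta-function criterion behind part~(2) is that of \cite{ABHLS2024}; the
singular-value asymptotics are what we add.

Section~\ref{sec:tools} contains the persistence principle for near-kernels and
two estimates for Weyl operators.  Section~\ref{sec:bounds} proves both parts
of Theorem~\ref{thm:main}.  Section~\ref{sec:consequences} deduces a
quantitative uncertainty principle and a statement that also includes phase
retrieval.

\section{Persistence of near-kernels and two Weyl estimates}
\label{sec:tools}

Part~(1) of Theorem~\ref{thm:main} is vacuous for bounded $N$ when $C$ is
large, so in its proof we assume that $N$ is large.  The symbol $\norm\cdot$
denotes the Euclidean or the operator norm, and $s_1\ge s_2\ge\cdots$ are
singular values, continued by zeros.  We write $v$ for a standard complex
Gaussian vector in $\C^N$, so that $\E vv^*=I$ and $g=v/\norm v$.

It is convenient to conjugate the signal and work bilinearly.  Define matrices
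$G_{h,\Lambda}$ and $H_{x,\Lambda}$ by
\[
 G_{h,\Lambda}\,x=H_{x,\Lambda}\,h=(x^TW_\lambda h)_{\lambda\in\Lambda}.
\]
Then $\sigma(h,\Lambda)=s_N(G_{h,\Lambda})$.  Since the operators
$N^{-1/2}W_\lambda$ are an orthonormal basis of $\C^{N\times N}$,
\begin{equation}
 \norm{H_{x,\Lambda}}\le\sqrt N\norm x,\qquad
 \norm{G_{h,\Lambda}}\le\sqrt N\norm h,\qquad
 \hs{H_{x,\Lambda}}^2=|\Lambda|\norm x^2.
 \label{eq:moyal}
\end{equation}

In a linear space of matrices, every element maps the kernel of a matrix of
maximal rank into its range \cite{Flanders1962}.  The next lemma is a numerical
form of this fact, with a very small exceptional probability.  It combines the
area formula with B\'ezout's inequality, in the manner of quantitative Sard
theorems \cite{YomdinComte2004}.

\begin{lemma}[Persistence of near-kernels]
\label{lem:persistence}
Let $h\mapsto M_h$ be a linear map from $\C^N$ to the matrices with at most
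$N^2$ rows and at most $2N$ columns.  Let $t,b>0$ and let $1\le d\le N$ be an
integer.  With probability at least $1-e^{-bd}$ there is a complex subspace
$E\subset\C^N$ of codimension less than $d$ such that
\begin{equation}
 \dist(M_hy,\ran M_v)\le N^7e^b\norm h\,\bigl(t\norm y+\norm{M_vy}\bigr)
 \label{eq:persistence}
\end{equation}
for all $h\in E$ and all $y$.
\end{lemma}

\begin{proof}
Put $J_vy=(y,M_vy/t)$, and let $\Pi(v)=J_v(J_v^*J_v)^{-1}J_v^*$ be the
orthogonal projection onto the range of $J_v$.  The real and imaginary parts of
its entries define a smooth map $f:\R^{2N}\to[-1,1]^p$ with $p\le8N^4$.  Each
coordinate of $f$ is a quotient of polynomials of degree at most $4N$, with
denominator $\det(J_v^*J_v)\ge1$.

Choose $d$ coordinates of $f$ and $d$ of the real variables, and freeze the
other variables.  By B\'ezout's inequality, the resulting map
$\R^d\to[-1,1]^d$ has at most $(4N)^d$ regular points in each fiber.  By the
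area formula, the integral of its absolute Jacobian is at most $(8N)^d$.  The
Gaussian density is at most one.  Summing over all $d\times d$ minors of $Df$
gives
\[
 \E\,s_d(Df(v))^d\le(2N\cdot p\cdot8N)^d\le N^{7d}.
\]
Put $T=N^7e^b$.  By Markov's inequality, $s_d(Df(v))\le T$ with probability at
least $1-e^{-bd}$.  On this event there is a real subspace $E_0$ of real
codimension less than $d$ on which $\norm{\partial_h\Pi}\le T\norm h$.  Take
$E=E_0\cap iE_0$.

Differentiating $\Pi(v)J_v=J_v$ in a direction $h\in E$ gives
\[
 (I-\Pi(v))(0,M_hy/t)=(\partial_h\Pi)J_vy.
\]
Thus $(0,M_hy/t)$ lies within $T\norm h\norm{J_vy}$ of some vector
$(y',M_vy'/t)$.  Comparing second components proves \eqref{eq:persistence}.
\end{proof}

For $\lambda=(k,\ell)$ and $\mu=(k',\ell')$, put $[\lambda,\mu]=\ell k'-\ell'k$.
Then
\begin{equation}
 W_\lambda W_\mu=\omega^{-\ell'k}W_{\lambda+\mu}
 =\omega^{[\lambda,\mu]}W_\mu W_\lambda.
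 \label{eq:commutation}
\end{equation}
Let $\mathcal R_\lambda$ be the unitary operator
$X\mapsto W_\lambda X\overline{W_\lambda}$ on $\C^{N\times N}$, where the bar
denotes entrywise conjugation.

\begin{lemma}[Two-sided Weyl estimate]
\label{lem:two-sided}
For all coefficients $a_\lambda$,
\[
 \Bigl\lVert\sum_\lambda a_\lambda\mathcal R_\lambda\Bigr\rVert^2
 \le2N\sum_\lambda|a_\lambda|^2.
\]
\end{lemma}

\begin{proof}
Direct calculation gives
\begin{equation}
 (\mathcal R_{k,\ell}X)(i,j)=\omega^{\ell(i-j-k)}X(i-k,j+k).
 \label{eq:R-formula}
\end{equation}
Put $\widehat a_k(\xi)=\sum_\ell a_{k,\ell}\omega^{\ell\xi}$.  By
Cauchy--Schwarz, the squared modulus of the $(i,j)$ entry of
$\sum a_\lambda\mathcal R_\lambda X$ is at most
\[
 \Bigl(\sum_k|\widehat a_k(i-j-k)|^2\Bigr)
 \Bigl(\sum_k|X(i-k,j+k)|^2\Bigr).
\]
The first factor depends only on $i-j$, and its sum over that variable is
$N\sum|a_\lambda|^2$.  The second depends only on $i+j$, and its sum over that
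variable is $\hs X^2$.  The map $(i,j)\mapsto(i-j,i+j)$ is at most two-to-one
on $\Z_N^2$.
\end{proof}

For a set $\Lambda$ and $\mu\in\Z_N^2$, write
$\Lambda_\mu=\Lambda\cap(\Lambda-\mu)$.

\begin{lemma}[A popular balanced difference]
\label{lem:difference}
If $m=|\Lambda|\ge6N^{3/2}$, there is $\mu\in\Z_N^2$ such that
\[
 |\Lambda_\mu|\ge\frac{m^2}{2N^2},\qquad
 \Bigl|\sum_{\lambda\in\Lambda_\mu}\omega^{[\lambda,\mu]}\Bigr|
 \le\frac12|\Lambda_\mu|.
\]
\end{lemma}

\begin{proof}
Denote the sum by $S_\mu$.  By \eqref{eq:R-formula},
$\mathcal R_\lambda\mathcal R_\mu
=\omega^{[\lambda,\mu]}\mathcal R_{\lambda+\mu}$.  Also
$\tr\mathcal R_\lambda=|\tr W_\lambda|^2$, so the operators
$N^{-1}\mathcal R_\lambda$ are orthonormal in the Hilbert--Schmidt sense.  For
$\mathcal T=\sum_{\lambda\in\Lambda}\mathcal R_\lambda$ we have
$\mathcal T^*\mathcal T=\sum_\mu\overline{S_\mu}\,\mathcal R_\mu$.
Lemma~\ref{lem:two-sided} therefore gives
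\[
 \sum_\mu|S_\mu|^2=N^{-2}\hs{\mathcal T^*\mathcal T}^2
 \le m\norm{\mathcal T}^2\le2Nm^2.
\]
Hence $\sum_\mu|S_\mu|\le\sqrt2N^{3/2}m\le m^2/4$.  Since
$\sum_\mu|\Lambda_\mu|=m^2$, some $\mu$ satisfies
$|\Lambda_\mu|-2|S_\mu|\ge m^2/(2N^2)$.
\end{proof}

We use four further standard facts.
\begin{enumerate}
\item[(F1)] If $Z=\sum_jv_jZ_j$ or $Z=\sum_j\overline{v_j}Z_j$, with fixed
matrices $Z_j$ having at most $N^3$ rows and columns, then
\[
 \E\norm Z^2\le C\log N\,\max\{\norm{\E Z^*Z},\norm{\E ZZ^*}\};
\]
see \cite[Section~4.1]{Tropp2015}.
\item[(F2)] If $\PP(v\in\mathcal A)\ge1/2$, then
$\PP(\dist(v,\mathcal A)^2>u)\le e^{-u}$ for $u>0$.  This follows from the
Gaussian isoperimetric inequality \cite{Ledoux2001}.
\item[(F3)] A family of $n$ real polynomials of degree at most $\Delta$ in $p$
variables realizes at most $(Cn\Delta)^p$ sign patterns in $\{-,0,+\}^n$
\cite{Warren1968,PollackRoy1993}.
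\item[(F4)] Every finite spanning family in a vector space contains a basis in
which all members of the family have coordinates of modulus at most one.  (Take
a basis of maximal determinant and apply Cramer's rule.)
\end{enumerate}

\section{Quantitative bounds for cyclic windows}
\label{sec:bounds}

\subsection{Counting sets of small numerical rank}

If $H_{x,\Lambda}$ has numerical rank $\rho$, then the equation
$H_{x,\Lambda}v\approx0$ imposes only $\rho$ conditions on $v$.  We can then
afford a union bound only over a family whose logarithmic size is close to
$\rho$.  The next proposition supplies such a family.

\begin{proposition}[Few sets of small rank]
\label{prop:counting}
Let $L,\rho\ge1$ be integers with $\rho\ge2^{-L}N$, and let $\varepsilon>0$.
There is a family $\mathcal F$ of at most $N^{CL\rho}$ subsets of $\Z_N^2$ with
the following property.  If $\norm x=1$, $|\Lambda|\ge N$ and
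$s_{\rho+1}(H_{x,\Lambda})\le\varepsilon$, then some $\Lambda^*\in\mathcal F$
contains $\Lambda$ and satisfies
\begin{equation}
 \norm{H_{x,\Lambda^*}h}\le
 N^{CL}\bigl(\norm{H_{x,\Lambda}h}+\varepsilon\norm h\bigr)
 \qquad(h\in\C^N).
 \label{eq:domination}
\end{equation}
\end{proposition}

\begin{proof}
We show that $x$ is determined, to high accuracy, by $O(L\rho)$ parameters.
The rows of $H_{x,\Lambda}$ are the vectors $W_\lambda^Tx$.  By hypothesis there
are vectors $u_\lambda$, $\lambda\in\Lambda$, which span a space of dimension at
most $\rho$ and satisfy $\norm{W_\lambda^Tx-u_\lambda}\le\varepsilon$.

\emph{Step 1: a sparse relation of large rank.}  Put $p=8\rho$, and let
$K\subset\C^N$ be a subspace of dimension $D\ge p$.  We claim that there is a
linear combination $B$ of at most $p$ operators $W_\lambda^T$ such that
\begin{equation}
 \norm B\le16\sqrt N,\qquad\norm{Bx}\le16\sqrt N\varepsilon,
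 \label{eq:relation}
\end{equation}
and such that at least $D/64$ singular values of $B|_K$ are at least one.

Let $P$ project onto $K$.  Draw $\lambda_1,\dots,\lambda_p$ independently and
uniformly from $\Lambda$, put $X_i=W_{\lambda_i}^TP$, and let $Q$ be the
Hilbert--Schmidt Gram matrix of the $X_i$.  Then $Q_{ii}=D$.  For $i\ne j$,
Parseval's identity in the Weyl basis gives
$\E|Q_{ij}|^2\le ND/|\Lambda|\le D$.  We may thus fix a sample with
\[
 \hs Q^2\le pD^2+p^2D\le2pD^2.
\]
The subspace $\mathcal C=\{a\in\C^p:\sum_ia_iu_{\lambda_i}=0\}$ has codimension
at most $\rho$.  Let $a$ be a standard complex Gaussian vector in $\mathcal C$,
and put $X=\sum_ia_iX_i$.  Then
\[
 \E\hs X^2\ge\tr Q-\sqrt\rho\,\hs Q\ge pD/2.
\]
By Jensen's inequality, $\E\tr(X^*X)^2$ can only increase when $a$ is replaced
by a standard Gaussian vector in $\C^p$.  Wick's formula then gives
\[
 \E\tr(X^*X)^2\le\tr\Bigl(\sum_iX_i^*X_i\Bigr)^2
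 +\tr\Bigl(\sum_iX_iX_i^*\Bigr)^2\le2p^2D.
\]
Let $\xi=s_j(X|_K)^2/p$, with $j$ uniform in $\{1,\dots,D\}$.  We have shown
that $\E\xi\ge1/2$ and $\E\xi^2\le2$, so $\PP(\xi\ge1/4)\ge1/32$.  On the other
hand, $\PP(\norm a^2>64p)\le1/64$.  Hence there is $a\in\mathcal C$ with
$\norm a\le8\sqrt p$ for which at least $D/64$ singular values of $X|_K$ are at
least $\sqrt p/2$.  Take $B=2p^{-1/2}\sum_ia_iW_{\lambda_i}^T$.  Its
coefficients have $\ell^1$ norm at most $16\sqrt p\le16\sqrt N$, which gives
\eqref{eq:relation}.

\emph{Step 2: a rational parametrization.}  Start with $K_0=\C^N$.  As long as
$\dim K_{j-1}\ge p$, let $B_j$ be the operator given by Step~1 for $K_{j-1}$.
Let $K_j\subset K_{j-1}$ be spanned by the right singular vectors of
$B_j|_{K_{j-1}}$ with singular value less than one.  The dimension is
multiplied by at most $63/64$ at each step, so the process stops after
$k\le64L$ steps, with $\dim K_k<p$.

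For $y\in\C^N$ put $\delta_j=\dist(y,K_j)$.  If $y'$ is the projection of $y$
onto $K_{j-1}$, then $\dist(y',K_j)\le\norm{B_jy'}$.  Therefore
\[
 \delta_j\le\norm{B_jy}+17\sqrt N\,\delta_{j-1}.
\]
Apply (F4) to the coordinate functionals on $K_k$.  This gives a set
$J\subset\Z_N$ with $|J|<p$ such that $\norm z\le N\norm{P_Jz}$ on $K_k$, where
$P_J$ is the coordinate projection.  Hence
$\norm y\le(N+1)\delta_k+N\norm{P_Jy}$.  Together these estimates show that
\[
 S=P_J+\sum_{j=1}^kB_j^*B_j\succeq N^{-CL}I.
\]
Put $\widetilde x=S^{-1}P_Jx$.  Since
$x-\widetilde x=S^{-1}\sum_jB_j^*B_jx$, we obtain
\[
 \norm{x-\widetilde x}\le\varepsilon_1:=N^{C'L}\varepsilon
\]
for an absolute constant $C'\ge1$.  Once $J$ and the index sets of the $B_j$
are fixed, $\widetilde x$ is a rational function of $O(L\rho)$ real parameters.
These are the real and imaginary parts of $P_Jx$ and of the coefficients of the
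$B_j$.

\emph{Step 3: the family.}  By (F4) there is $\Lambda_0\subset\Lambda$ with
$|\Lambda_0|\le\min\{\rho,N\}$ such that each $u_\lambda$ is a combination of
the $u_\nu$, $\nu\in\Lambda_0$, with coefficients of modulus at most one.  For
$\lambda\in\Lambda$ this gives
\[
 |\widetilde x^TW_\lambda h|\le\sum_{\nu\in\Lambda_0}|\widetilde x^TW_\nu h|
 +2(|\Lambda_0|+1)\varepsilon_1\norm h.
\]
Let $\Lambda^*$ be the set of all $\lambda\in\Z_N^2$ such that
\begin{equation}
 |\widetilde x^TW_\lambda h|^2\le16N^2
 \Bigl(\sum_{\nu\in\Lambda_0}|\widetilde x^TW_\nu h|^2
 +\varepsilon_1^2\norm h^2\Bigr)\quad\text{for every }h.
 \label{eq:membership}
\end{equation}
By Cauchy--Schwarz, $\Lambda\subset\Lambda^*$.  Replacing $\widetilde x$ by $x$
in \eqref{eq:membership} and summing over $\Lambda^*$ proves
\eqref{eq:domination}.

Let $\mathcal F$ consist of all sets $\Lambda^*$ that arise in this way.  There
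are at most $N^{CL\rho}$ choices for $k$, $J$, $\Lambda_0$ and the index sets of
the $B_j$.  Fix them and put $w_\lambda=W_\lambda^T\widetilde x$.  Condition
\eqref{eq:membership} is equivalent to
\[
 w_\lambda^*\Bigl(\varepsilon_1^2I+\sum_{\nu\in\Lambda_0}w_\nu w_\nu^*\Bigr)^{-1}
 w_\lambda\le16N^2.
\]
After positive denominators are cleared, this is a polynomial inequality of
degree $O(N^2)$ in the $O(L\rho)$ real parameters.  There are $N^2$ such
inequalities.  By (F3) they define at most $N^{CL\rho}$ different sets.
\end{proof}

\subsection{A doubled Gabor system}

Let $\Gamma\subset\Z_N^2$ have $n$ elements, and let $\zeta_\lambda$,
$\lambda\in\Gamma$, be unimodular numbers.  We call $(\Gamma,\zeta)$
\emph{balanced} if $|\sum_\lambda\zeta_\lambda|\le n/2$.  For
$\by=(y,y')\in\C^{2N}$ and $h\in\C^N$, define
\[
 \bW_\lambda=\begin{pmatrix}W_\lambda\\\zeta_\lambda W_\lambda\end{pmatrix},
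 \qquad
 \bG_h\by=\bH_\by h=(\by^T\bW_\lambda h)_{\lambda\in\Gamma}
 =\bigl((y+\zeta_\lambda y')^TW_\lambda h\bigr)_{\lambda\in\Gamma}.
\]
For a balanced pair,
\begin{equation}
 \frac n2\norm\by^2\le\hs{\bH_\by}^2=\E\norm{\bG_v\by}^2\le2n\norm\by^2,
 \qquad\hs{\bG_h}^2=2n\norm h^2.
 \label{eq:doubled-norms}
\end{equation}
Since $\tr(\bW_\lambda\bW_\mu^*)=2N\mathbf 1_{\lambda=\mu}$, every orthonormal
basis $(\by_i)$ of $\C^{2N}$ satisfies
\begin{equation}
 \sum_i\bH_{\by_i}\bH_{\by_i}^*=\E\,\bG_v\bG_v^*=2NI.
 \label{eq:doubled-tight}
\end{equation}

For a typical window, $\bG_v$ is well conditioned and its range captures only a
small part of each $\bH_\by$.

\begin{lemma}[Typical windows]
\label{lem:typical}
Let $(\Gamma,\zeta)$ be balanced, with $n\ge C_0N\log^2N$ for a sufficiently
large absolute constant $C_0$.  With probability at least $1/2$, all unit
vectors $\by$ satisfy
\begin{equation}
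 \norm{\bG_v\by}^2\ge n/4,\qquad\hs{\bG_v^*\bH_\by}^2\le CnN\log N.
 \label{eq:typical}
\end{equation}
\end{lemma}

\begin{proof}
Let $Y_v$ be the linear map from $\C^{2N}$ to the Hilbert--Schmidt matrices of
size $2N\times N$ given by
\[
 Y_v\by=\bG_v^*\bH_\by
 =\sum_{\lambda\in\Gamma}\overline{\bW_\lambda v}\;\by^T\bW_\lambda.
\]
It depends linearly on $\overline v$.  By \eqref{eq:doubled-norms} and
\eqref{eq:doubled-tight}, $\E\hs{Y_v\by}^2\le4nN\norm\by^2$.  For a
$2N\times N$ matrix $Z$ we have
$\tr(Z^*Y_v\by)
=\by^T\sum_\lambda\bW_\lambda Z^*\overline{\bW_\lambda}\,\overline v$, and
therefore
\[
 \E\norm{Y_v^*Z}^2
 =\Bigl\lVert\sum_{\lambda\in\Gamma}\bW_\lambda Z^*\overline{\bW_\lambda}
 \Bigr\rVert_{\mathrm{HS}}^2.
\]
Write $Z^*=(X_1\ X_2)$.  Each of the two blocks of the last sum has the form
$\sum a_\lambda\mathcal R_\lambda X_1+\sum a'_\lambda\mathcal R_\lambda X_2$
with unimodular coefficients.  Lemma~\ref{lem:two-sided} gives
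$\E\norm{Y_v^*Z}^2\le8nN\hs Z^2$.  Applying (F1) to $Y_v$ and to $\bG_v$, we
obtain
\begin{equation}
 \E\norm{Y_v}^2\le CnN\log N,\qquad\E\norm{\bG_v}^2\le Cn\log N.
 \label{eq:Y-bound}
\end{equation}

Let $v'$ be an independent copy of $v$.  Jensen's inequality and the rotation
$(v,v')\mapsto(v+v',v-v')/\sqrt2$ give
\[
 \E\norm{\bG_v^*\bG_v-\E\,\bG_v^*\bG_v}
 \le\E\norm{\bG_v^*\bG_v-\bG_{v'}^*\bG_{v'}}
 \le2\,\E\norm{\bG_v^*\bG_{v'}}.
\]
For fixed $v$, the matrix $\bG_v^*\bG_{v'}$ is linear in $v'$, and its two
variances in (F1) are $\norm{Y_v}^2$ and $2N\norm{\bG_v}^2$.  By
\eqref{eq:Y-bound}, the right-hand side is at most $C\sqrt{nN}\log N$.  This is
at most $n/16$ when $C_0$ is large.  Since $\E\,\bG_v^*\bG_v\succeq(n/2)I$,
Markov's inequality shows that each assertion in \eqref{eq:typical} holds with
probability at least $3/4$.
\end{proof}

\begin{proposition}[Large near-kernels are unlikely]
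\label{prop:corank}
Let $b>0$ and $1\le q\le N$.  Let $(\Gamma,\zeta)$ be balanced, with
$n\ge C_1N(\log^2N+b)$ for a sufficiently large absolute constant $C_1$.  The
probability that
\begin{equation}
 \norm{\bG_v\by}\le N^{-8}e^{-8b}\norm\by
 \label{eq:near-kernel}
\end{equation}
holds on some $q$-dimensional subspace of $\C^{2N}$ is at most $2e^{-qb}$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:persistence} to $h\mapsto\bG_h$ with $t=N^{-8}e^{-8b}$,
with $d=\lceil q/8\rceil$, and with $8b$ in place of $b$.  Apply (F2) to the
closed set defined by \eqref{eq:typical}.  Outside an event of probability
$2e^{-qb}$, we obtain a subspace $E$ of codimension at most $q/8$ satisfying
\eqref{eq:persistence}, and a decomposition $v=v_0+w$ in which $v_0$ satisfies
\eqref{eq:typical} and $\norm w^2\le qb$.

Suppose that orthonormal vectors $\by_1,\dots,\by_q$ satisfy
\eqref{eq:near-kernel}.  Form the $n\times qN$ matrix
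$\Phi=(\bH_{\by_1}\ \cdots\ \bH_{\by_q})$.  By \eqref{eq:doubled-norms} and
\eqref{eq:doubled-tight},
\begin{equation}
 \hs\Phi^2\ge qn/2,\qquad\norm\Phi^2\le2N.
 \label{eq:Phi}
\end{equation}
Let $P$ and $P_0$ project onto the ranges of $\bG_v$ and $\bG_{v_0}$.

For a unit vector $h\in E$, \eqref{eq:persistence} gives
$\norm{(I-P)\bH_{\by_i}h}\le2/N\le1$.  For any unit vector $h$ we have
$\sum_i\norm{\bH_{\by_i}h}^2\le\hs{\bG_h}^2=2n$.  Summing over orthonormal
bases of $E$ and $E^\perp$ gives
\begin{equation}
 \hs{(I-P)\Phi}^2\le qN+qn/4.
 \label{eq:outside}
\end{equation}

Next, \eqref{eq:typical} gives
\[
 \hs{P_0\Phi}^2\le\frac4n\sum_i\hs{\bG_{v_0}^*\bH_{\by_i}}^2\le CqN\log N.
\]
Since $\rank P\le2N=\rank P_0$ and $(I-P)\bG_{v_0}=-(I-P)\bG_w$,
\[
 \hs{P(I-P_0)}^2\le\hs{(I-P)P_0}^2\le\frac4n\hs{\bG_w}^2\le8qb.
\]
Consequently
\begin{equation}
 \hs{P\Phi}^2\le2\hs{P_0\Phi}^2+2\hs{P(I-P_0)}^2\norm\Phi^2
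 \le CqN(\log N+b).
 \label{eq:inside}
\end{equation}
Equations \eqref{eq:Phi}--\eqref{eq:inside} imply $n\le CN(\log N+b)$.  This is
impossible when $C_1$ is large.
\end{proof}

\subsection{The random window}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Put $m_0=C_3N^{3/2}\log N$.  For an integer $L$ with $1\le L\le\log_2N$, put
\[
 b=C_2L\log N,\qquad\varepsilon_j=e^{-17bj}\quad(0\le j\le L).
\]
The constants $C_2$ and then $C_3$ will be chosen large.

\emph{Step 1: the good event.}  Consider all triples of integers $(L,j,r)$ with
$L$ as above, $0\le j<L$, and $\max\{\sqrt N,2^{-L}N\}\le r\le N$.  For each
triple, let $\mathcal F_{L,j,r}$ be the family from
Proposition~\ref{prop:counting} with $\rho=2r$ and
$\varepsilon=\varepsilon_{j+1}$.  Choose $C_2\ge8$ so large that
$|\mathcal F_{L,j,r}|\le e^{rb/10}$ and the factor in \eqref{eq:domination} is
at most $e^b$.

For each $\Lambda^*\in\mathcal F_{L,j,r}$ with $|\Lambda^*|\ge m_0$, fix a
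difference $\mu$ as in Lemma~\ref{lem:difference}.  The pair
\[
 \Gamma=\Lambda^*\cap(\Lambda^*-\mu),\qquad\zeta_\lambda=\omega^{[\lambda,\mu]}
\]
is balanced, and $|\Gamma|\ge\frac12C_3^2N\log^2N$.  Since $b\le2C_2\log^2N$,
Proposition~\ref{prop:corank} applies when $C_3$ is large.  None of these
choices depends on $v$.  We require the following two properties.
\begin{enumerate}
\item[(a)] The conclusion of Lemma~\ref{lem:persistence} holds for
$M_h=G_{h,\Lambda^*}$, with $t=e^{2b}\varepsilon_{j+1}$, with
$d=\lceil r/4\rceil$, and with $4b$ in place of $b$.
\item[(b)] For the pair $(\Gamma,\zeta)$, inequality \eqref{eq:near-kernel}
holds on no subspace of dimension $\lceil r/2\rceil$.
\end{enumerate}
For a given $\Lambda^*$, one of these fails with probability at most
$3e^{-rb/2}$.  We also require $\norm v\le2\sqrt N$, which fails with
probability at most $e^{-N}$.  There are at most $N^2$ triples, and
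$rb\ge8\sqrt N\log N$.  Hence all the requirements hold simultaneously with
probability at least $1-e^{-\sqrt N}$.  Fix such a vector $v$.

\emph{Step 2: choice of a scale.}  Let $|\Lambda|=m\ge m_0$, and put
$L=\lceil\log_2(4N^2/m)\rceil$.  Suppose, for a contradiction, that some unit
vector $x$ satisfies
\begin{equation}
 \norm{H_{x,\Lambda}v}\le\varepsilon_L.
 \label{eq:bad}
\end{equation}
Let $r_j$ be the number of singular values of $H_{x,\Lambda}$ that exceed
$\varepsilon_j$.  By \eqref{eq:moyal}, $m\le Nr_0+N$, so
\[
 r_0\ge\frac m{2N}\ge\max\{\sqrt N,2^{1-L}N\}.
\]
Since $r_L\le N$, there is $j<L$ with $r_{j+1}\le2r_j$.  Put $r=r_j$.  Then
\begin{equation}
 s_r(H_{x,\Lambda})>\varepsilon_j,\qquad
 s_{2r+1}(H_{x,\Lambda})\le\varepsilon_{j+1}.
 \label{eq:gap}
\end{equation}
Let $\Lambda^*\in\mathcal F_{L,j,r}$ be the set that
Proposition~\ref{prop:counting} associates with $(x,\Lambda)$.  Write
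$G=G_{v,\Lambda^*}$ and $H=H_{x,\Lambda^*}$.  By \eqref{eq:domination} and
\eqref{eq:bad},
\[
 \norm{Gx}=\norm{Hv}\le3\sqrt Ne^b\varepsilon_{j+1}\le t.
\]

\emph{Step 3: one near-kernel vector gives many.}  Let $E$ be the subspace from
(a), and put $U=G^+H$, where $G^+$ is the pseudoinverse.  Since
$Hh=G_{h,\Lambda^*}x$ and $N^7\le e^b$, inequality \eqref{eq:persistence} gives
\begin{equation}
 \norm{Hh-GUh}\le\eta\norm h\quad(h\in E),\qquad
 \eta=2e^{7b}\varepsilon_{j+1}=2e^{-10b}\varepsilon_j.
 \label{eq:first-order}
\end{equation}
Let $V$ be spanned by the first $r$ right singular vectors of $H_{x,\Lambda}$,
and put
\[
 V'=V\cap E\cap W_\mu^{-1}E.
\]
The codimension of $E$ is less than $r/4$, so $\dim V'\ge\lceil r/2\rceil$.  For
$h\in V'$ we have $\norm{Hh}\ge\varepsilon_j\norm h$, by \eqref{eq:gap} and
$\Lambda\subset\Lambda^*$.  Since $\norm G\le2N$, \eqref{eq:first-order} implies
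\begin{equation}
 \norm{Uh}\ge\frac{\varepsilon_j}{4N}\norm h\qquad(h\in V').
 \label{eq:U-lower}
\end{equation}

Define $\by(h)=(UW_\mu h,\,-W_\mu^TUh)$.  By \eqref{eq:U-lower}, this linear map
is injective on $V'$.  By \eqref{eq:commutation}, the coordinate of
$\bG_v\by(h)$ at $\lambda\in\Gamma$ is
\[
 (UW_\mu h)^TW_\lambda v-(Uh)^TW_\lambda W_\mu v.
\]
We compare both terms with $x^TW_\lambda W_\mu h$.  For the first term, apply
\eqref{eq:first-order} to $W_\mu h\in E$ at the coordinates
$\lambda\in\Gamma\subset\Lambda^*$.  For the second, apply it to $h\in E$ at the
coordinates $\lambda+\mu\in\Lambda^*$, recalling that $W_\lambda W_\mu$ is a
unimodular multiple of $W_{\lambda+\mu}$.  Each difference has norm at most
$\eta\norm h$ in $\ell^2(\Gamma)$.  Therefore
\[
 \norm{\bG_v\by(h)}\le2\eta\norm h\le16Ne^{-10b}\norm{\by(h)}
 \le N^{-8}e^{-8b}\norm{\by(h)}\qquad(h\in V').
\]
This contradicts (b).

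Hence $\sigma(v,\Lambda)>\varepsilon_L=N^{-17C_2L^2}$.  Dividing by
$\norm v\le2\sqrt N$ and using $L\le C\log(eN^2/m)$ gives
\eqref{eq:main-random}.
\end{proof}

\subsection{A shifted theta window}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
\emph{Step 1: theta functions.}  As in \cite{ABHLS2024}, we identify signals
with theta functions.  Extend $x\in\C^N$ periodically and put
\[
 f_x(z)=\sum_{n\in\Z}x(n)e^{-\pi n^2/N+2\pi inz}.
\]
Comparison of Fourier coefficients shows that $x\mapsto f_x$ is an isomorphism
onto the space $\Theta_N$ of entire functions satisfying
\[
 f(z+1)=f(z),\qquad f(z+i)=e^{\pi N-2\pi iNz}f(z).
\]
For $f\in\Theta_N$, the function
$|f|_*(z)=|f(z)|e^{-\pi N(\operatorname{Im}z)^2}$ is $\Z[i]$-periodic, and
\begin{equation}
 |f_x|_*(u+iy)=\Bigl|\sum_nx(n)e^{-\pi(n+Ny)^2/N}e^{2\pi inu}\Bigr|.
 \label{eq:weighted}
\end{equation}
The integral of $|f_x|_*^2$ over the unit square is $\norm x^2/\sqrt{2N}$.
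Together with \eqref{eq:weighted}, this gives
\[
 (2N)^{-1/4}\norm x\le\sup|f_x|_*\le C\sqrt N\norm x.
\]
Let $\nu_N$ be the norm of the vector \eqref{eq:theta-window}, so that
$c\le\nu_N\le C\sqrt N$.  By \eqref{eq:weighted},
\[
 |\ip{x}{W_{k,\ell}\phi_N}|=\nu_N^{-1}|f_x|_*(z_{k,\ell}),\qquad
 z_{k,\ell}=-\frac{\ell+ik}N-\frac i{4N^2}.
\]
Thus, up to a factor $N^{O(1)}$, the number $\sigma(\phi_N,\Lambda)$ equals
\[
 \tau(\Lambda)=\min_{0\ne f\in\Theta_N}
 \frac{\max_{\lambda\in\Lambda}|f|_*(z_\lambda)}{\sup|f|_*}.
\]

Let $\vartheta(z)=\sum_ne^{-\pi n^2+2\pi inz}$ and $z_*=(1+i)/2$, and define
\[
 \psi(z)=\frac{|\vartheta(z+z_*)|\,
 e^{-\pi(\operatorname{Im}(z+z_*))^2}}{\vartheta(0)}.
\]
The function $\psi$ is Lipschitz and $\Z[i]$-periodic, and it vanishes exactly
on $\Z[i]$.  The triangle inequality and Poisson summation give
\[
 |\vartheta(u+iy)|e^{-\pi y^2}\le\sum_ne^{-\pi(n+y)^2}
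 =\sum_ne^{-\pi n^2}\cos(2\pi ny)\le\vartheta(0),
\]
so $\psi\le1=\psi(z_*)$.  In Jacobi's notation with period one,
$\vartheta_1'(0)=\pi\vartheta_2(0)\vartheta_3(0)\vartheta_4(0)$, and for the
square lattice $\vartheta_2(0)=\vartheta_4(0)=2^{-1/4}\vartheta_3(0)$; see
\cite[Chapter~21]{WhittakerWatson}.  These identities give
\begin{equation}
 \psi(z)=\varpi|z|\,(1+O(|z|))\qquad(z\to0).
 \label{eq:psi-local}
\end{equation}
Finally, if $w_1+\dots+w_N=Nz_*$, then $F(z)=\prod_j\vartheta(z-w_j+z_*)$ lies
in $\Theta_N$, and $|F|_*$ is a positive constant multiple of
$\prod_j\psi(z-w_j)$.

\emph{Step 2: interpolation.}  Let $z_1,\dots,z_N$ be the points $z_\lambda$ of
an $N$-element set $\Lambda$, and put $\Delta=\sum_jz_j-Nz_*$.  The shift in
\eqref{eq:theta-window} ensures that
\[
 \operatorname{Im}\Delta\in-\frac1{4N}+\frac1{2N}\Z,
\]
and hence $\psi(\Delta)\ge c/N$.  For $1\le a\le N$, the points $z_a-\Delta$ and
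$z_j$, $j\ne a$, sum to $Nz_*$.  There is therefore $F_a\in\Theta_N$ with
\begin{equation}
 |F_a|_*(z)=\psi(z-z_a+\Delta)\prod_{j\ne a}\psi(z-z_j)\le1.
 \label{eq:lagrange}
\end{equation}
This function vanishes at $z_j$ for $j\ne a$ and not at $z_a$.  Since
$\dim\Theta_N=N$, every $f\in\Theta_N$ equals $\sum_af(z_a)F_a/F_a(z_a)$.

Let $p_N$ be the product of the $N-1$ smallest values of $\psi$ at the nonzero
points of $N^{-1}\Z[i]/\Z[i]$.  Then $|F_a|_*(z_a)\ge cp_N/N$, and the
interpolation formula gives
\begin{equation}
 \tau(\Lambda)\ge cp_N/N^2.
 \label{eq:tau-lower}
\end{equation}

\emph{Step 3: the worst set.}  By \eqref{eq:psi-local} and the positivity of
$\psi$ away from $\Z[i]$, the values defining $p_N$ are attained within
$O(N^{-1/2})$ of the origin.  The $j$th smallest modulus of a nonzero Gaussian
integer is $\sqrt{j/\pi}+O(1)$.  For $j<N$, the $j$th smallest value of $\psi$ is
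thus $\varpi N^{-1}\sqrt{j/\pi}\,e^{O(j^{-1/2})}$.  Stirling's formula gives
\begin{equation}
 p_N=\Bigl(\frac\varpi{N\sqrt\pi}\Bigr)^{N-1}\sqrt{(N-1)!}\;e^{O(\sqrt N)}
 =\Bigl(\frac{\varpi^2}{\pi eN}\Bigr)^{N/2}e^{O(\sqrt N)}.
 \label{eq:pN}
\end{equation}

For the upper bound we may assume that $N$ is large.  Choose $\Lambda$ so that
the differences $z_1-z_j$, $j\ge2$, are the points defining $p_N$.  Then $F_1$
vanishes at $z_2,\dots,z_N$, and $|F_1|_*(z_1)\le p_N$.  Choose $z$ within $1/N$
of $z_1+z_*$ such that $\psi(z-z_1+\Delta)\ge c/N$.  Modulo $\Z[i]$, each
$z-z_j$ lies within $O(N^{-1/2})$ of $z_*$, so $\psi(z-z_j)\ge1-O(N^{-1/2})$.
By \eqref{eq:lagrange}, $\sup|F_1|_*\ge e^{-O(\sqrt N)}$.  Hence
$\tau(\Lambda)\le p_Ne^{O(\sqrt N)}$.  With \eqref{eq:tau-lower} and
\eqref{eq:pN}, this proves \eqref{eq:main-theta}.
\end{proof}

\section{Uncertainty and stability consequences}
\label{sec:consequences}

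\subsection{A quantitative uncertainty principle}

Full spark bounds the number of Gabor coefficients of a signal that vanish.
Theorem~\ref{thm:main}(1) bounds the number that are small.

\begin{corollary}[Few small coefficients]
\label{cor:uncertainty}
Let $g$ satisfy the conclusion of Theorem~\ref{thm:main}(1).  For every unit
vector $x$ and every $A\ge2$,
\[
 \#\{\lambda:|\ip{x}{W_\lambda g}|\le N^{-A}\}
 \le C\max\bigl\{N^{3/2}\log N,\ e^{-c\sqrt A}N^2\bigr\}.
\]
In particular, at most $CN^{3/2}\log N$ coefficients of $x$ have modulus below
$\exp(-C\log^3N)$.
\end{corollary}

\begin{proof}
Let $\Lambda$ be the set in question and put $m=|\Lambda|$.  Then
$\sigma(g,\Lambda)\le N^{1-A}$.  If $m\ge CN^{3/2}\log N$, then
\eqref{eq:main-random} gives $C\log^2(eN^2/m)\ge A-1\ge A/2$.
\end{proof}

\begin{remark}[Some loss is unavoidable]
\label{rem:unavoidable}
Consider any $N^2$ unit vectors $u_\lambda\in\C^N$, and let $N\le m\le N^2/4$.
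For a uniformly random unit vector $x$ and $\delta=4m/N^3$,
\[
 \PP(|\ip{x}{u_\lambda}|^2\le\delta)=1-(1-\delta)^{N-1}\ge m/N^2.
\]
Some $x$ therefore satisfies $m$ of these inequalities.  The corresponding
subfamily has least singular value at most $2mN^{-3/2}$ and largest singular
value at least $\sqrt{m/N}$.  Its condition number is at least $N/(2\sqrt m)$,
which is $N^{1/4-o(1)}$ at the threshold of Theorem~\ref{thm:main}(1).
\end{remark}

\subsection{Simultaneous properties}

The theta window also gives a bound, although a much weaker one, for the square
submatrices of the random window.  The argument is a quantitative version of
the leading-coefficient step in \cite[Theorem~2.1]{Li2026}.

\begin{corollary}[Erasures, full spark and phase retrieval]
\label{cor:simultaneous}
With probability at least $1-C/N$, a uniformly random unit window $g$ satisfies
the conclusion of Theorem~\ref{thm:main}(1), does phase retrieval, and obeys
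\[
 \alpha(g)\ge\frac1{4N^4},\qquad
 \min_{|\Lambda|=N}\sigma(g,\Lambda)\ge N^{-CN^2}.
\]
\end{corollary}

\begin{proof}
We work on the event $\norm v\le2\sqrt N$.  In an eigenbasis of $W_\lambda$, the
number $\ip{v}{W_\lambda v}$ is a sum of independent standard exponential
variables with unimodular coefficients.  Conditioning on all but one of them
gives $\PP(|\ip{v}{W_\lambda v}|\le N^{-3})\le2N^{-3}$.  A union bound proves
the estimate for $\alpha(g)$.  Phase retrieval then follows from
\cite[Theorem~2.2]{BojarovskaFlinth2016}, which requires only $\alpha(g)>0$.

Next write $v=v_\perp+\xi\phi_N$, where $\xi$ is a standard complex Gaussian
variable independent of $v_\perp$.  For $|\Lambda|=N$, the determinant of
$G_{v,\Lambda}$ is a polynomial of degree $N$ in $\xi$.  Its leading coefficient
is $\det G_{\phi_N,\Lambda}$, which has modulus at least $N^{-CN^2}$ by
\eqref{eq:main-theta}.  These polynomials have at most $N^{2N+1}$ roots
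altogether.  With probability at least $1-1/N$, the variable $\xi$ is at
distance at least $N^{-N-1}$ from all of them.  Then
$|\det G_{v,\Lambda}|\ge N^{-CN^2}$ for every $\Lambda$.  Since all singular
values of $G_{v,\Lambda}$ are at most $2N$, the last assertion follows.
\end{proof}

\begin{remark}[Scope of the results]
The erasure bounds concern the linear coefficients $\ip{x}{W_\lambda g}$; phase
retrieval is asserted only for the complete system.  The window in
Theorem~\ref{thm:main}(1) is random, and we have no efficient rule for selecting
one.  Formula \eqref{eq:main-theta} is sharp for $\phi_N$, but we do not claim
that $\phi_N$ is the best window.

The threshold $N^{3/2}$ comes from the need for an overlap
$\Lambda\cap(\Lambda-\mu)$ with many more than $N$ elements.  We do not know
whether a quasi-polynomial bound holds for all sets of size $N^{1+o(1)}$, or
whether \eqref{eq:main-random} can be improved to a fixed power of $N$.
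\end{remark}

The group matters in Theorem~\ref{thm:main}(1), and it enters through
Lemma~\ref{lem:two-sided}, where doubling must have a small kernel.  Over
$\Z_2^n$, with $N=2^n$, exactly $N(N-1)/2$ of the Weyl operators are
skew-symmetric.  For every window $g$, the signal $\overline g$ then has at
least that many vanishing coefficients.  The small number of near-zeros in
Corollary~\ref{cor:uncertainty} therefore does not follow from the orthogonality
of the Weyl operators alone.

\section*{Data availability}
This work is theoretical and uses no data.

\end{document}
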